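# A SHORT PROOF OF GAENSSLER'S INVARIANCE PRINCIPLE FOR CLASSES OF SETS WITH A LIPSCHITZ PARAMETRIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\mu$ be a Borel probability measure on a locally compact, separable metric space $X$. Let $f_z$ be continuous functions on $X$ which are Lipschitz, uniformly on $X$, in a parameter $z$ ranging over a compact subset of $\mathbf R^l$. Assume that $\mu(|f_z|\le\varepsilon)=O(\varepsilon)$ uniformly in $z$. Gaenssler [6] deduced from Dudley's bracketing theorem that the sets $\{f_z\ge0\}$ form a $\mu$-Donsker class, and showed that this class is $\mu\in$-Suslin.

We prove both assertions directly, without entropy or chaining. Once the indicators are replaced by ramps of width $1/n$, the increments of the empirical process obey a single moment bound at all distances and for all $n$. Tightness follows by looking at the pair of points where a Hölder quotient is largest (Section 2). The measurability assertions follow by projecting compact sets (Section 3).

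**1. Introduction and preliminaries.** Let $(X,\mathscr B,\mu)$ be a probability space, and let $\xi_1,\xi_2,\dots$ be the coordinates on $(\Omega,\mathscr A,P):=(X,\mathscr B,\mu)^{\mathbf N}$. For a bounded measurable function $g$ put

$$\beta_n(g):=n^{-1/2}\sum_{j=1}^n\Big(g(\xi_j)-\int g\,d\mu\Big),$$

and write $\beta_n(C)$ for $\beta_n(1_C)$. On a class $\mathscr C\subset\mathscr B$, the finite-dimensional distributions of $\beta_n$ tend to those of the centred Gaussian process $G_\mu$ with covariance $\mu(C\cap D)-\mu(C)\mu(D)$. An invariance principle strengthens this to convergence in law for the supremum norm $\|\cdot\|$. We use the definitions of Dudley [5], exactly as adopted in [6].

Give $\mathscr C$ the pseudometric $d_\mu(C,D):=\mu(C\triangle D)$. Let $S_0$ be the space of bounded, uniformly $d_\mu$-continuous functions on $\mathscr C$. Let $D_0$ be the linear span of the bounded $d_\mu$-continuous functions and the functions $C\mapsto1_C(x)$, $x\in X$. Both spaces carry the supremum norm, and $\mathscr B_b$ is the $\sigma$-algebra generated by the open balls of $D_0$. The first measurability condition is

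$(\mathrm M_0)$ each $\beta_n\colon\Omega\to(D_0,\mathscr B_b)$ is measurable for the completion of $\mathscr A$.

(1.1) The class $\mathscr C$ is a *$\mu$-Donsker class* if $(\mathrm M_0)$ holds, $S_0$ is separable, $G_\mu$ has a version with paths in $S_0$, and $\mathrm EH(\beta_n)\to\mathrm EH(G_\mu)$ for all bounded, continuous, $\mathscr B_b$-measurable $H\colon D_0\to\mathbf R$.

Call a measurable space *Suslin* if its $\sigma$-algebra is the Borel $\sigma$-algebra of a metric for which the space is a continuous image of a Polish space. The second condition, the $\mu\in$-Suslin property, is

$(\mathrm M_1)$ there is a $\sigma$-algebra $\mathscr S$ on $\mathscr C$ such that $(X,\mathscr B)$ and $(\mathscr C,\mathscr S)$ are Suslin, $\{(x,C):x\in C\}\in\mathscr B\otimes\mathscr S$, and $\mathscr S$ contains the $d_\mu$-open sets.

Apart from basic measure theory and topology, we use the multivariate central limit theorem, the Arzelà–Ascoli theorem, Prokhorov's theorem (a tight sequence of laws has a weakly convergent subsequence [2]), and the fact that a $G_\delta$ subset of a Polish space is Polish [9]. No result on empirical processes or on Gaussian sample paths is assumed.

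**2. The invariance principle.** The following is Theorem (2.3) of [6].

(2.1) THEOREM. *Let $X$ be a locally compact, separable metric space with a Borel probability measure $\mu$, and let $K\subset\mathbf R^l$ be compact. Assume that $f\colon X\times K\to\mathbf R$, with $f_z:=f(\cdot,z)$, has the following properties:*

*(i) every $f_z$ is continuous;*

*(ii) for some $M<\infty$, $|f_z(x)-f_w(x)|\le M|z-w|$ for all $x\in X$ and $z,w\in K$;*

*(iii) $\mu(-\varepsilon\le f_z<\varepsilon)=O(\varepsilon)$ uniformly in $z\in K$.*

*Then the class $\mathscr C$ of the sets $C_z:=\{f_z\ge0\}$, $z\in K$, is a $\mu$-Donsker class and satisfies $(\mathrm M_1)$.*

We take $K$ non-empty, and from now on $|\cdot|$ is the maximum norm on $\mathbf R^l$. After translating and dilating $K$ and multiplying $f$ by a positive constant, we have $K\subset[0,1]^l$ and, for some constant $A$,

$$|f_z-f_w|\le|z-w|,\qquad\mu(|f_z|\le\varepsilon)\le A\varepsilon\qquad(z,w\in K,\ \varepsilon>0).\tag{2.2}$$

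In particular $C_z\triangle C_w\subset\{|f_z|\le|z-w|\}$, so that

$$d_\mu(C_z,C_w)\le A|z-w|.\tag{2.3}$$

The proof rests on two lemmas. For $u\colon K\to\mathbf R$ put

$$L(u):=\sup_{z,w\in K}\frac{|u(z)-u(w)|}{|z-w|^{1/4}},\qquad Q_u(z,w):=\frac{|u(z)-u(w)|}{|z-w|^{1/2}},$$

both quotients being $0$ for $z=w$. The first lemma is a deterministic inequality of Garsia–Rodemich–Rumsey type [7].

(2.4) LEMMA. *There are a probability measure $\nu$ on $K$ and a constant $c_l$ such that every Lipschitz function $u$ on $K$ satisfies*

$$L(u)^{8l}\le c_l\iint Q_u^{8l}\,d\nu\,d\nu.$$

Proof. Fix a dense sequence in $K$. For $y\in K$ let $p(y):=y$, and for $y\in[0,1]^l\setminus K$ let $p(y)$ be the first term of the sequence within distance $2\operatorname{dist}(y,K)$ of $y$. The map $p$ is Borel, and $|p(y)-z|\le3|y-z|$ for all $z\in K$. Let $\nu$ be the image of Lebesgue measure under $p$. Then every closed ball of $K$ with radius $s\le1$ has $\nu$-measure at least $(s/3)^l$.

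Suppose $L:=L(u)>0$. As $u$ is Lipschitz, the quotient defining $L$ is continuous on $K\times K$. It therefore attains its maximum, at a pair $(z,w)$ with $r:=|z-w|\in(0,1]$. If $z',w'\in K$ are within $r/256$ of $z,w$ respectively, then

$$|u(z')-u(w')|\ge Lr^{1/4}-2L(r/256)^{1/4}=\tfrac12Lr^{1/4}.$$

Since $|z'-w'|\le4r$, this gives $Q_u(z',w')\ge\frac14Lr^{-1/4}$. Integrating over these pairs only, we get

$$\iint Q_u^{8l}\,d\nu\,d\nu\ge(L/4)^{8l}\,r^{-2l}\,(r/768)^{2l},$$

and $r$ cancels. ∎

Now let $\varphi(t):=\min(1,\max(0,t))$. For $i=0,1$ define the ramps and their empirical processes by

$$g^i_{n,z}:=\varphi(nf_z+i),\qquad Y_n^i(z):=\beta_n(g^i_{n,z}).$$

Each $Y_n^i$ has Lipschitz paths and is a random element of the separable Banach space $C(K)$. By construction,

$$g^0_{n,z}\le1_{C_z}\le g^1_{n,z},\quad\text{and all three agree outside }\{|f_z|\le1/n\}.\tag{2.5}$$

(2.6) LEMMA. *For $Y=Y_n^i$, with any $n\ge1$ and $i\in\{0,1\}$, and for all $z,w\in K$,*

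$$\mathrm E\exp Q_Y(z,w)\le2e^{2A}.$$

Proof. Let $r:=|z-w|>0$ and $h:=g^i_{n,z}-g^i_{n,w}$. By (2.2), $|h|\le\min(1,nr)$, and $h$ vanishes outside $\{|f_z|\le r+1/n\}$. Hence

$$h^2\le nr,\qquad\int h^2\,d\mu\le A(r+1/n)\min(1,nr)\le2Ar.$$

For either sign, $v:=\pm h/\sqrt{nr}$ satisfies $|v|\le1$, so $e^v\le1+v+v^2$ and $\int e^v\,d\mu\le\exp\int(v+v^2)\,d\mu$. By independence,

$$\mathrm E\exp\big(\pm\beta_n(h)/\sqrt r\,\big)=\Big(e^{-\int v\,d\mu}\int e^v\,d\mu\Big)^n\le\exp\Big(n\int v^2\,d\mu\Big)\le e^{2A}.$$

Add the bounds for the two signs. ∎

Proof of Theorem (2.1). Conditions $(\mathrm M_0)$ and $(\mathrm M_1)$ are proved in Section 3, independently of what follows. We identify a bounded function $v$ on $\mathscr C$ with $z\mapsto v(C_z)$. This embeds $D_0$ isometrically in the space $\ell^\infty(K)$ of bounded functions on $K$.

(a) *The ramp processes converge.* Since $t^{8l}\le(8l)!\,e^t$ for $t\ge0$, the two lemmas and Fubini's theorem give

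$$\mathrm E\,L(Y_n^i)^{8l}\le2c_l\,(8l)!\,e^{2A}.$$

Also $\mathrm E\,Y_n^i(z_0)^2\le1$ at a fixed $z_0\in K$. The sets $\{u:|u(z_0)|+L(u)\le R\}$ are compact in $C(K)$ by Arzelà–Ascoli, so both sequences $(Y_n^i)_n$ are tight.

By (2.5) and (2.2), $\mathrm E\,(Y_n^i(z)-\beta_n(C_z))^2\le A/n$. Thus the finite-dimensional distributions of $Y_n^0$ tend to those of $(G_\mu(C_z))_{z\in K}$, and those of the tight sequence $Y_n^1-Y_n^0$ tend to those of the zero process. By Prokhorov's theorem, $Y_n^0$ converges in law in $C(K)$ to a continuous version $G$ of $(G_\mu(C_z))_{z\in K}$, and $\|Y_n^1-Y_n^0\|\to0$ in probability.

(b) *They approximate $\beta_n$.* From (2.5) and $\int(g^1_{n,z}-g^0_{n,z})\,d\mu\le A/n$ we get

$$Y_n^0(z)-An^{-1/2}\le\beta_n(C_z)\le Y_n^1(z)+An^{-1/2}.$$

Therefore

$$\|\beta_n-Y_n^0\|\le\Delta_n:=\|Y_n^1-Y_n^0\|+An^{-1/2}\to0\quad\text{in probability}.$$

It remains to put (a) and (b) into the form (1.1).

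(c) *The limit lies in $S_0$.* By (2.3), $S_0\subset C(K)$, so $S_0$ is separable. Let $N:=\{(z,w):d_\mu(C_z,C_w)=0\}$. For each $(z,w)\in N$ we have $G(z)=G(w)$ almost surely. By continuity, and since $N$ has a countable dense subset, almost every path satisfies this on all of $N$. Such a path defines a bounded function on $\mathscr C$. If $d_\mu(C_{z_k},C_{w_k})\to0$, then by (2.3) all limit points of $(z_k,w_k)$ in the compact set $K\times K$ lie in $N$, and so $G(z_k)-G(w_k)\to0$. The path thus belongs to $S_0$. After discarding a null set, $G$ is the required version of $G_\mu$.

(d) *Convergence in law.* Let $H\colon D_0\to[0,1]$ be continuous and $\mathscr B_b$-measurable. For $u\in\ell^\infty(K)$ define the usual Lipschitz approximations

$$H_k(u):=\inf_{v\in D_0}\big\{H(v)+\min(1,k\|u-v\|)\big\}.$$

They are bounded, satisfy $|H_k(u)-H_k(u')|\le\min(1,k\|u-u'\|)$, and increase to $H$ on $D_0$. By (a) and (b),

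$$\mathrm EH(\beta_n)\ge\mathrm EH_k(Y_n^0)-\mathrm E\min(1,k\Delta_n)\to\mathrm EH_k(G)\qquad(n\to\infty).$$

Letting $k\to\infty$ gives $\liminf_n\mathrm EH(\beta_n)\ge\mathrm EH(G)$. The same inequality for $1-H$ shows that $\mathrm EH(\beta_n)\to\mathrm EH(G)$. ∎

(2.7) Remarks. (a) The proof in [6] bounds the bracketing numbers of $\mathscr C$ by $O(\varepsilon^{-l})$ and leaves the probabilistic work to Theorem 5.1 of [5]. One may quote instead Ossiander's theorem [12], whose textbook proof ([13], Theorem 19.5 and Lemma 19.34) chains through nested partitions with a truncation at each level. The closest short argument we know for polynomial bracketing numbers is that of Andrews and Pollard [1], which chains with a moment inequality and also allows dependence.

Each of these routes builds finite approximating families at a sequence of scales, bounds a maximum at each scale, sums the bounds, and treats a remainder at the finest scale. Here Lemmas (2.4) and (2.6) and the two-sided bound in step (b) replace all of this, and they also yield the continuity of the Gaussian limit. The saving comes from using the Lipschitz parametrization itself. We do not reprove the general bracketing theorem.

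(b) Several ingredients have precedents.

- The use of the strips $\{|f_z|\le\varepsilon\}$ is Gaenssler's.
- On the line, it is classical to replace the empirical process by a continuous one at resolution $1/n$; see [2], Section 13, and [11]. Dehling, Durieu and Volný [3] use Lipschitz approximations of indicators within a chaining argument.
- Deducing tightness from moments of increments is the Kolmogorov–Chentsov method; see [10] for general index sets.
- The inequality (2.4) is a variant of [7] and of the fractional Morrey inequality ([4], Theorem 8.2). Their usual proofs iterate over scales. This is unnecessary here because $L(u)$ is known in advance to be finite and attained. Absorbing a fraction of a seminorm is a familiar device in Hölder estimates, and maximizing pairs appear, for another purpose, in [8], Section 6.

**3. The measurability conditions.** We keep the hypotheses of Theorem (2.1). By (i) and (ii), $f$ is jointly continuous. The space $X$ is $\sigma$-compact. Being open in its completion, it is also Polish, so $(X,\mathscr B)$ is Suslin.

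(3.1) *Condition $(\mathrm M_0)$ holds, even without completing $\mathscr A$.*

Proof. Fix $v\in D_0$ and regard $\psi:=\beta_n(C_z)-v(C_z)$ as a function of $(\xi_1,\dots,\xi_n,z)\in X^n\times K$. By (2.3) and the definition of $D_0$, it is a continuous function plus a finite linear combination of indicators of closed sets. Hence $\{|\psi|>t\}$ is a finite union of intersections of an open set with a closed set, and so is $\sigma$-compact. Its projection to $X^n$, which is $\{\|\beta_n-v\|>t\}$, is then $\sigma$-compact and thus Borel. So $\|\beta_n-v\|$ is $\mathscr A$-measurable for every $v\in D_0$, which is the assertion. ∎

(3.2) *Condition $(\mathrm M_1)$ holds.*

Proof. Let $V_1,V_2,\dots$ be a base of $X$ consisting of relatively compact open sets. Put $\kappa_j(C):=1$ if $C$ meets $\overline V_j$, and $\kappa_j(C):=0$ otherwise. Every $C\in\mathscr C$ is closed, so

$$X\setminus C=\bigcup\{V_j:\kappa_j(C)=0\}.\tag{$*$}$$

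Consequently $\sum_j2^{-j}|\kappa_j(C)-\kappa_j(D)|$ is a metric on $\mathscr C$. Let $\mathscr S$ be its Borel $\sigma$-algebra.

The set $K_j:=\{z:\kappa_j(C_z)=1\}$ is compact, being the projection of $\{f\ge0\}\cap(\overline V_j\times K)$. Consider

$$Z:=\{(z,s)\in K\times\{0,1\}^{\mathbf N}:s_j=1_{K_j}(z)\text{ for all }j\}.$$

The $j$-th condition defines the union of a closed set and an open set. So $Z$ is a $G_\delta$ in a compact metric space, and hence Polish. The map $(z,s)\mapsto C_z$ takes $Z$ onto $\mathscr C$ and is continuous, because $\kappa_j(C_z)=s_j$. Thus $(\mathscr C,\mathscr S)$ is Suslin.

By $(*)$,

$$\{(x,C):x\notin C\}=\bigcup_jV_j\times\{\kappa_j=0\}\in\mathscr B\otimes\mathscr S.$$

Fubini's theorem now shows that $C\mapsto d_\mu(C,D)$ is $\mathscr S$-measurable for each $D\in\mathscr C$. By (2.3), $(\mathscr C,d_\mu)$ is separable. Every $d_\mu$-open set is therefore a countable union of $d_\mu$-balls, and belongs to $\mathscr S$. ∎

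This completes the proof of Theorem (2.1).

(3.3) Remark. Coding a closed set by the basic sets it meets is the standard idea behind the Effros Borel structure ([9], Section 12.C). In [6], that structure enters through an adaptation of Propositions (4.3) and (4.5) of [5], and $(\mathrm M_0)$ is then deduced from $(\mathrm M_1)$ by a further result of [5]. The arguments above use neither these results nor the measurability of analytic sets.

## References

[1] D. W. K. Andrews and D. Pollard, *An introduction to functional central limit theorems for dependent stochastic processes*, Internat. Statist. Rev. 62 (1994), p. 119-132.

[2] P. Billingsley, *Convergence of probability measures*, Wiley, New York 1968.

[3] H. Dehling, O. Durieu and D. Volný, *New techniques for empirical processes of dependent data*, Stochastic Process. Appl. 119 (2009), p. 3699-3718.

[4] E. Di Nezza, G. Palatucci and E. Valdinoci, *Hitchhiker's guide to the fractional Sobolev spaces*, Bull. Sci. Math. 136 (2012), p. 521-573.

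[5] R. M. Dudley, *Central limit theorems for empirical measures*, Ann. Probability 6 (1978), p. 899-929.

[6] P. Gaenssler, *Limit theorems for empirical processes indexed by classes of sets allowing a finite-dimensional parametrization*, Probab. Math. Statist. 4 (1984), p. 1-12.

[7] A. M. Garsia, E. Rodemich and H. Rumsey, Jr., *A real variable lemma and the continuity of paths of some Gaussian processes*, Indiana Univ. Math. J. 20 (1970), p. 565-578.

[8] R. Hynd and F. Seuffert, *Extremal functions for Morrey's inequality*, arXiv:1810.04393.

[9] A. S. Kechris, *Classical descriptive set theory*, Springer, New York 1995.

[10] V. Krätschmer and M. Urusov, *A general Kolmogorov-Chentsov type theorem on general metric spaces with applications to limit theorems for Banach-valued processes*, arXiv:2107.13837.

[11] J.-F. Marckert, *One more approach to the convergence of the empirical process to the Brownian bridge*, Electron. J. Statist. 2 (2008), p. 118-126.

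[12] M. Ossiander, *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probability 15 (1987), p. 897-919.

[13] A. W. van der Vaart, *Asymptotic statistics*, Cambridge University Press, Cambridge 1998.
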